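# Maximum Absolute Determinants of Upper Hessenberg Bohemian Matrices with a Small Complex Subdiagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n$ be the maximum absolute determinant of an $n\times n$ upper Hessenberg matrix with upper triangular entries in $[0,t]$ and all subdiagonal entries equal to $s$. For real $s$ with $|s|\le t$, the sequence $M_n$ is known to satisfy a linear recurrence of order at most two. We ask what happens when $s$ is complex. For $t\ge100|s|>0$ we determine the exact growth rate of $M_n$, which gives every $M_n$ to within two per cent. In the same range we show that each diagonal of a maximizing matrix is constant away from its ends, and that the limiting pattern of diagonals codes a rotation of the circle. For $\arg s=\pm\pi/3$ we find an exact recurrence of order three in this range. For no other non-real $s$ is there a recurrence whose order stays bounded as $t\to\infty$. If such an $s$ is algebraic, for example $s=i$, and $t$ is a sufficiently large integer, then every limiting pattern is aperiodic and the corresponding limiting ratio of consecutive leading minors is transcendental.

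**Key words.** Upper Hessenberg, Bohemian matrix, maximum absolute determinant, Toeplitz matrix, transcendence.

**AMS subject classifications.** 15A15, 11C20, 15B05, 11J81.

## 1. Introduction

A family of matrices is called Bohemian when its entries come from a fixed finite population. The upper Hessenberg families are among the few for which the largest determinant is known in every dimension. Ching [7] treated the population $\{0,1\}$, and Fasi and Negri Porzio [8] treated $\{0,1,2\}$. Keating and Keleş [10] treated $\{0,1,\dots,d\}$ and made the subdiagonal entry $s$ a real parameter.

The answer depends strongly on the sign of $s$. For $s<0$ it is best to fill the whole upper triangle, while for small $s>0$ it is best to fill every second diagonal. Both matrices are Toeplitz, both patterns are periodic, and both answers obey a linear recurrence.

Here we ask which of these three features survive when $s$ passes from one sign to the other through the complex plane. Complex subdiagonals already appear in the Bohemian families of Chan *et al.* [6], but we know of no earlier work on this question. When $|s|$ is small compared with the other entries, we find that the Toeplitz structure survives away from the corners, whereas periodicity and the recurrence are exceptional.

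## 2. Results

For $s\in\mathbb C\setminus\{0\}$ and $t>0$, consider the $n\times n$ upper Hessenberg matrices with every subdiagonal entry equal to $s$ and with $a_{ij}\in[0,t]$ for $i\le j$. Let $M_n$ be their maximum absolute determinant, and call a matrix attaining it a *maximizer*. The absolute determinant is convex in each entry, so for an integer $t=d$ the population $\{0,1,\dots,d\}$ gives the same maximum.

The following two results are known.

**Theorem 2.1** ([8]; see [10, Theorem 2.5]). *If $s<0$, then $M_n=t(t-s)^{n-1}$.*

**Theorem 2.2** ([10, Theorem 2.6]). *If $0<s\le t$, then $M_1=t$, $M_2=t^2$ and $M_n=tM_{n-1}+s^2M_{n-2}$ for $n\ge3$.*

Two ranges of $s>t$ are also settled in [10]. The real problem amounts to bounding the solutions of a linear recurrence with coefficients in a real interval, and in that language it was studied earlier by Berenhaut with Lund [3] and with Morton [4]. The arguments in these papers rely on the terms being real.

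**Problem 2.3.** *What are $M_n$ and the maximizers when $s$ is not real? For which arguments of $s$ is there an analogue of Theorems 2.1 and 2.2?*

We study this problem for $t\ge100|s|$. Two definitions are needed.

**Definition 2.4.** A *pattern* is a sequence $b=(b_0,b_1,\dots)$ of zeros and ones with $b_0=1$. Put
$$g_b(u)=\sum_{k\ge0}b_ku^{k+1}.$$
For $t\ge100|s|$, the equation $g_b(u)=-s/t$ has exactly one root with $|u|\le1/4$ (see Section 3). We denote it by $u_b$, and we put $r_*=\inf_b|u_b|$.

Thus $r_*$ is the smallest modulus of a number $u$ for which $-s/t$ has an expansion $u+b_1u^2+b_2u^3+\cdots$ with digits $0$ and $1$.

**Definition 2.5.** A pattern $b$ is a *limit pattern* if there is a sequence of maximizers, with orders $n\to\infty$, such that for every $k$ the entry in position $(\lfloor n/2\rfloor,\lfloor n/2\rfloor+k)$ eventually equals $tb_k$.

In Case I the argument of $s$ is arbitrary. This is our main result.

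**Theorem 2.6.** *Let $t\ge100|s|$ and $\rho=|s|/r_*$.*

1. *We have $0.98\rho^n\le M_n\le\rho^n$ for all $n$, and $M_n/\rho^n$ converges.*
2. *Every maximizer has upper triangular entries in $\{0,t\}$ and main diagonal entries equal to $t$. For each $k$ there is $N=N(k,s/t)$, independent of $n$, such that the $k$th superdiagonal of every maximizer is constant apart from its first and last $N$ entries.*
3. *Limit patterns exist. Each limit pattern $b$ satisfies $|u_b|=r_*$. With $\theta=\arg u_b$ and $\psi=-\arg g_b'(u_b)$, the number $\cos(k\theta+\psi)$ is nonzero for all $k\ge0$, and*
$$b_k=1\iff\cos(k\theta+\psi)>0.\tag{2.1}$$
*Along the corresponding maximizers, the ratio of the leading principal minors of orders $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor-1$ tends to $-s/u_b$.*

Call $s$ *special* if $\arg s\in\{0,\pi,\pm\pi/3\}$. Case II consists of the two non-real special arguments.

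**Theorem 2.7.** *If $\arg s=\pm\pi/3$ and $t\ge100|s|$, then $M_n=t^n$ for $n\le3$, and*
$$M_n=tM_{n-1}+|s|^3M_{n-3}\qquad(n\ge4).$$
*The unique maximizer has $a_{ij}=t$ when $3$ divides $j-i\ge0$, and its other upper triangular entries are zero.*

Case III consists of all the arguments that are not special. We say that $(V_n)$ *satisfies a recurrence of order $N$* if $V_n=c_1V_{n-1}+\dots+c_NV_{n-N}$ for all $n>N$, with complex constants $c_i$. The $c_i$ may vanish, so a recurrence that holds only eventually counts as one of higher order.

**Theorem 2.8.** *Suppose that $s$ is not special, and let $N\ge1$. For all $t\ge t_0(s,N)$, neither $(M_n)$ nor $(M_n^2)$ satisfies a recurrence of order $N$.*

**Theorem 2.9.** *Let $t\ge100|s|$. Suppose that the real and imaginary parts of $s/t$ are algebraically independent over $\mathbb Q$, as they are for almost every $s$. Then neither $(M_n)$ nor $(M_n^2)$ satisfies a recurrence of any order.*

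**Theorem 2.10.** *Let $s$ be algebraic and not special, and let $t=d$ be an integer with $d\ge d_0(s)$. Then no limit pattern $b$ is eventually periodic, and for each of them the limiting ratio $-s/u_b$ is transcendental.*

**Remark 2.11.** For $s>0$ the limiting ratio is $(t+\sqrt{t^2+4s^2})/2$. Now take $s=i$ and the population $\{0,\dots,d\}$ with $d$ large. Expanding the equation $g_b(u)=-i/d$ in powers of $1/d$ shows that $|u_b|$ is least only if $b_1=1$ and $b_2=0$. It then gives
$$\rho=d+\frac3{2d}+O(d^{-2}),\qquad\theta=-\frac\pi2+\frac1d+O(d^{-2}),\qquad\psi=\frac2d+O(d^{-2}).$$
A limit pattern therefore repeats the block $1100$ for about $\pi d/2$ diagonals and then slips. It never becomes periodic. All the minors are Gaussian integers, yet their limiting ratio is transcendental.

Small roots of power series with digits $0$ and $1$ were studied by Odlyzko and Poonen [12]. Such roots describe Toeplitz matrices, and our main task is to show that no other matrices have faster growing determinants. We do this by comparing a matrix with the mirror doublings of its two halves. The idea is borrowed from reflection arguments in statistical mechanics [9], although we use no theorem from that subject. Rotation codings are also known to be extremal in some problems on matrix products [5].

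**Notation 2.12.** In the proofs we divide all matrices by $t$, so that $M_n$ and $\rho$ stand for $M_n/t^n$ and $\rho/t$. We write
$$z=-s/t,\qquad x=|z|\le0.01,\qquad\omega=z/x.$$
Then $s$ is special exactly when $\omega$ is a root of unity of order at most $3$. The symbol $[i,j]$ denotes an interval of integers.

## 3. Case I

A permutation contributing to a Hessenberg determinant is a product of cycles on consecutive indices. Hence
$$\det A=\sum_{\mathcal P}\ \prod_{[i,j]\in\mathcal P}a_{ij}z^{j-i},\tag{3.1}$$
where $\mathcal P$ runs over the partitions of $[1,n]$ into intervals. Put $M_0=1$.

**Lemma 3.1.** *The limit $\rho_0=\lim M_n^{1/n}$ exists, and $0.98\rho_0^n\le M_n\le\rho_0^n$. Every maximizer has unit main diagonal.*

*Proof.* Block triangular matrices give $M_pM_q\le M_{p+q}$. Since $M_1=1$, the sequence is nondecreasing. Sorting the terms of (3.1) by the interval, if any, that contains both $p$ and $p+1$ gives
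$$M_{p+q}\le\Big(1+\sum_{k\ge1}kx^k\Big)M_pM_q\le1.02\,M_pM_q.$$
The first assertion follows from Fekete's lemma, applied to $M_n$ and to $1.02M_n$.

If $a_{ii}=0$, then sorting by the interval containing $i$ gives $|\det A|\le M_n\sum_{k\ge1}(k+1)x^k<M_n$. By convexity, $|\det A|<M_n$ whenever $a_{ii}<1$. ∎

We next set up a language in which we can pass to the middle of a large matrix. An *array* $a$ assigns a real number $a_e$, with $0\le a_e\le1$, to each interval $e=[i,j]\subset\mathbb Z$ with $i<j$. The *level* of $e$ is $j-i$ and its *centre* is $(i+j)/2$. The *gap* between two intervals is $0$ if they meet, and is $i'-j$ if they are $[i,j]$ and $[i',j']$ with $j<i'$. A sequence of arrays *converges* if each entry is eventually constant. Continuity will always refer to this notion of convergence.

We identify a matrix with unit diagonal with the array $a_{[i,j]}=a_{ij}$, extended by zeros. For a finitely supported array, let $D$ be the sum of $\prod_e a_ez^{\operatorname{level}(e)}$ over all families of pairwise disjoint intervals. By (3.1) this is the determinant. It is invariant under translations and reflections of $\mathbb Z$.

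Write $D_J$ for the same sum restricted to intervals inside $J$, and put
$$L_j=\frac{D_{(-\infty,j]}}{D_{(-\infty,j-1]}},\qquad R_j=\frac{D_{[j,\infty)}}{D_{[j+1,\infty)}}.$$
Then
$$L_j=1+\sum_{k\ge1}\frac{a_{[j-k,j]}\,z^k}{L_{j-k}\cdots L_{j-1}},\tag{3.2}$$
and $R$ satisfies the mirror image of this equation. Every statement about $L$ below has a mirror image for $R$.

Fix the constants and the disc
$$y=0.0103,\qquad\kappa=0.021,\qquad\mathbb D=\{v:|v-1|\le0.011\}.$$
Then $y/(1-y)^2\le0.0106$, and for $v,v'\in\mathbb D$ we have
$$|z/v|\le y,\quad|z/v-z/v'|\le y|v-v'|,\quad|\log v|\le0.0111,\quad|\log(v/v')|\le|v-v'|/0.989.$$
Induction in (3.2) shows that all $L_j$ lie in $\mathbb D$. In particular, none of the denominators above vanishes.

**Lemma 3.2.** *Let $L,L'\colon\mathbb Z\to\mathbb D$ solve (3.2) for arbitrary arrays $a,a'$, and put*
$$E_j=\sum_{k\ge1}\frac{(a_{[j-k,j]}-a'_{[j-k,j]})z^k}{L'_{j-k}\cdots L'_{j-1}}.$$

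(a) *If $|E_j|\le E$ for all $j$, then $|L_j-L_j'|\le1.011E$ and $|L_j-L_j'-E_j|\le0.011E$.*

(b) *If $i<j$ and the arrays agree on all intervals inside $[i+1,j]$, then $|L_j-L_j'|\le\kappa^{j-i}$.*

*Proof.* Subtract the two equations and change the factors $z/L$ into $z/L'$ one at a time. This gives
$$|L_j-L'_j-E_j|\le\sum_{m\ge1}\frac{y^m}{1-y}\,|L_{j-m}-L'_{j-m}|.$$
The coefficients sum to at most $0.0106$, so taking suprema proves (a).

For (b), use induction on $\gamma=j-i$. We have $|E_j|\le y^\gamma/(1-y)$, and every difference $|L_m-L'_m|$ is at most $0.022$. Therefore
$$|L_j-L_j'|\le\sum_{m=1}^{\gamma}\frac{y^m\kappa^{\gamma-m}}{1-y}+\frac{0.022\,y^\gamma}{(1-y)^2}\le(0.973+0.012)\kappa^\gamma.\qquad∎$$

By (b), the solutions for the finite truncations of an arbitrary array converge to a $\mathbb D$-valued solution of (3.2). This solution is unique by (a). Thus $L_j$ and $R_j$ are defined and continuous on all arrays.

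For a finitely supported array, put
$$\zeta_e=\frac{\partial\log D}{\partial a_e},\qquad H_{ee'}=\frac{\partial^2\log D}{\partial a_e\,\partial a_{e'}}.$$

**Lemma 3.3.** *The functions $\zeta_e$ and $H_{ee'}$ extend continuously to all arrays. There are numbers $Q_j\in\mathbb D$ such that*
$$\zeta_{[i,j]}=\frac{z^{j-i}}{L_i\cdots L_jQ_j},\qquad\frac{\zeta_{[i+1,j+1]}}{\zeta_{[i,j]}}=\frac{L_i}{R_{j+1}}.\tag{3.3}$$
*If $e$ and $e'$ meet, then $H_{ee'}=-\zeta_e\zeta_{e'}$. If their gap is $\gamma\ge0$, then*
$$|H_{ee'}|\le1.05\,\kappa^\gamma|\zeta_e\zeta_{e'}|.\tag{3.4}$$

*Proof.* Suppose first that the support is finite. Then $D=D_{(-\infty,j]}D_{[j+1,\infty)}Q_j$, where
$$Q_j=1+\sum_{p\le j<q}\frac{a_{[p,q]}z^{q-p}}{L_p\cdots L_jR_{j+1}\cdots R_q}.\tag{3.5}$$
There are $k$ terms of level $k$, so $|Q_j-1|\le0.0106/0.989<0.011$. Both formulas in (3.3) follow from
$$\zeta_{[i,j]}=z^{j-i}D_{(-\infty,i-1]}D_{[j+1,\infty)}/D.$$

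If $e$ and $e'$ meet, then $\partial^2D/\partial a_e\partial a_{e'}=0$, and so $H_{ee'}=-\zeta_e\zeta_{e'}$. Otherwise write $e=[i,j]$ and $e'=[i',j']$ with $i'=j+\gamma$. Then $H_{ee'}=\zeta_e\zeta_{e'}(X-1)$, where
$$X=\frac{D\,D_{[j+1,i'-1]}}{D_{(-\infty,i'-1]}D_{[j+1,\infty)}}=\prod_{m\ge i'}\frac{L_m}{L'_m}$$
and $L'$ belongs to the restriction of $a$ to $[j+1,\infty)$. Lemma 3.2(b) gives
$$|X-1|\le\exp\Big(\frac{\kappa^\gamma}{0.989(1-\kappa)}\Big)-1\le1.05\,\kappa^\gamma.$$
The series (3.5) and the product $X$ converge uniformly over all arrays. They therefore define continuous extensions, and the identities and bounds pass to the limit. ∎

For a pattern $b$, let $T(b)$ be the Toeplitz array that equals $b_k$ on level $k$. By uniqueness, all its $L_j$ and $R_j$ have a common value $\lambda_b\in\mathbb D$. Equation (3.2) then says that $g_b(z/\lambda_b)=z$. On $|u|\le1/4$ we have $|g_b'(u)-1|\le7/9$, so $g_b$ is injective there. This justifies Definition 2.4. Together with (3.3) and (3.5), it also gives
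$$\lambda_b=\frac z{u_b}=\sum_{k\ge0}b_ku_b^k,\qquad\zeta_e(T(b))=\frac{u_b^{\operatorname{level}(e)}}{g_b'(u_b)}.\tag{3.6}$$

The next lemma concerns arrays that are Toeplitz below some level.

**Lemma 3.4.** *Let $k\ge1$, and let $b$ be a pattern with $b_\ell=0$ for $\ell\ge k$. Put $u=u_b$ and $r=|u|$. Let $a$ be any array that agrees with $T(b)$ on all levels below $k$, and write $\zeta_i=\zeta_{[i,i+k]}$. Then*
$$|\log(\zeta_i/u^k)|\le0.045,\tag{3.7}$$
$$|\zeta_e|\le1.05\,r^k\kappa^{\ell-k}\quad\text{if $e$ has level }\ell\ge k,\tag{3.8}$$
$$|\zeta_{i+1}-\zeta_i|\le1.11\,r^{2k}.\tag{3.9}$$

*Proof.* Apply Lemma 3.2(a) with $a'=T(b)$. Here $E_j=\sum_{\ell\ge k}a_{[j-\ell,j]}u^\ell$ and $r\le y$. Hence
$$|L_j-\lambda_b|\le1.03\,r^k,\qquad|L_j-\lambda_b-a_{[j-k,j]}u^k|\le0.022\,r^k.\tag{3.10}$$
By (3.3), an interval $e$ of level $\ell$ satisfies
$$|\log(\zeta_e/u^\ell)|\le0.0222+1.05(\ell+1)r^k.$$
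Since $(k+1)r^k\le2y$ and $r\exp(1.05y)\le\kappa$, this proves (3.7) and (3.8).

The second bound in (3.10) and its mirror image give $|L_i-R_{i+k+1}|\le1.044\,r^k$. The second formula in (3.3) now gives $|\zeta_{i+1}-\zeta_i|\le1.05\cdot1.044\,r^{2k}/0.989$, which proves (3.9). ∎

We now introduce the reflection. Fix $c\in\frac12\mathbb Z$, let $a^*$ be the mirror image of $a$ in $c$, and put $v=a^*-a$. Intervals with centre $c$ are fixed by the reflection. Hence $v=v^-+v^+$, where $v^-$ is supported on the intervals with centre below $c$ and $v^+$ on those with centre above $c$. The array $a+v^+$ is the left half of $a$ together with its mirror image. Likewise $a+v^-$ is the doubled right half. Define
$$G_c(a)=-\sum_{e,e'}v^-_ev^+_{e'}\int_0^1\!\!\int_0^1\operatorname{Re}H_{ee'}(a+pv^-+qv^+)\,dp\,dq.\tag{3.11}$$

Two intervals of levels $\ell,\ell'$ with gap $\gamma$ have centres at most $(\ell+\ell')/2+\gamma$ apart. So the number of such pairs in (3.11) is at most
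$$\lceil(\ell+\ell')/2+\gamma\rceil^2.\tag{3.12}$$
By (3.3) and (3.4), the series converges absolutely and uniformly, and $G_c$ is continuous. If $a$ has finite support, the fundamental theorem of calculus and $D(a^*)=D(a)$ give
$$G_c(a)=\log|D(a+v^+)|+\log|D(a+v^-)|-2\log|D(a)|.\tag{3.13}$$

Put $f_n=\log(M_n/\rho_0^n)$. This sequence is bounded, by Lemma 3.1. For an array of zeros and ones, put $\delta_e=1-2a_e$.

**Lemma 3.5.** *A maximizer $a$ of order $n$ is an array of zeros and ones. For intervals inside $[1,n]$ it satisfies*
$$|1+\delta_e\zeta_e|\le1,\tag{3.14}$$
$$|1+\delta_e\zeta_e+\delta_{e'}\zeta_{e'}|\le1\quad\text{if $e\ne e'$ and they meet}.\tag{3.15}$$
*Moreover, $G_c(a)\le f_{2c-1}+f_{2n-2c+1}-2f_n$ for $1\le c\le n$.*

*Proof.* Adding $\tau$ to $a_e$ multiplies $D$ by $1+\tau\zeta_e$. Since $\zeta_e\neq0$, the squared modulus of this factor is strictly convex in $\tau$. Hence $a_e\in\{0,1\}$. The expressions in (3.14) and (3.15) are the factors by which $|D|$ changes when the entries concerned are flipped.

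The arrays $a+v^+$ and $a+v^-$ are supported in $[1,2c-1]$ and $[2c-n,n]$. They are therefore matrices of orders $2c-1$ and $2n-2c+1$. These orders add up to $2n$, so the last assertion follows from (3.13). ∎

Note that (3.14) implies
$$\operatorname{Re}\zeta_e>0\ \text{ if }a_e=1,\qquad\operatorname{Re}\zeta_e<0\ \text{ if }a_e=0.\tag{3.16}$$

The following proposition is the central step.

**Proposition 3.6.** *Let $a$ be an array of zeros and ones that satisfies (3.14) and (3.15) throughout $\mathbb Z$. If $G_c(a)\le0$ for every $c$, then $a$ is Toeplitz.*

*Proof.* Suppose not, and let $k$ be the lowest level on which $a$ is not constant. Use the notation of Lemma 3.4, and write $\alpha_i=a_{[i,i+k]}$ and $\delta_i=1-2\alpha_i$. After a translation we may assume that $\alpha_0\ne\alpha_1$.

*Step 1: changes of value are isolated.* By (3.7), $\operatorname{Re}(\zeta_i\bar\zeta_j)\ge0.9\,r^{2k}$ for all $i,j$. Put $\sigma_i=1-|1+\delta_i\zeta_i|^2$, which is nonnegative by (3.14). If $\alpha_i\ne\alpha_{i+1}$, then (3.9) gives
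$$\sigma_i+\sigma_{i+1}=2\delta_i\operatorname{Re}(\zeta_{i+1}-\zeta_i)-|\zeta_i|^2-|\zeta_{i+1}|^2\le0.42\,r^{2k}.$$
Call an index $i$ *exposed* if $\alpha_i$ differs from $\alpha_{i-1}$ or from $\alpha_{i+1}$. Every exposed index therefore has $\sigma_i\le0.42\,r^{2k}$.

If $i$ and $j$ are exposed and $\alpha_i=\alpha_j$, then
$$|1+\delta_i\zeta_i+\delta_j\zeta_j|^2-1=2\operatorname{Re}(\zeta_i\bar\zeta_j)-\sigma_i-\sigma_j\ge0.96\,r^{2k}>0.$$
By (3.15), this is impossible when $0<|i-j|\le k$. Apply this to $0$ and the first $j>0$ with $\alpha_j=\alpha_0$, if there is one. Apply it also to $1$ and the last $j<1$ with $\alpha_j=\alpha_1$. We obtain
$$\alpha_{1-k}=\dots=\alpha_0\ne\alpha_1=\dots=\alpha_k.\tag{3.17}$$

*Step 2: the number $u^k$ is nearly imaginary.* By (3.16), $\operatorname{Re}\zeta_0$ and $\operatorname{Re}\zeta_1$ have opposite signs. By (3.7), $\arg u^k$ lies within $0.045$ of $\pm\pi/2$. Consequently, every array that agrees with $a$ below level $k$ satisfies
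$$-\operatorname{Re}(\zeta_i\zeta_j)\ge\exp(-0.09)\cos(0.18)\,r^{2k}\ge0.89\,r^{2k}\quad\text{for all }i,j.\tag{3.18}$$

*Step 3: reflection gives a gain.* Take $c=(k+1)/2$, so that the reflection exchanges $\alpha_i$ and $\alpha_{1-i}$. The array $v$ vanishes below level $k$. Hence Lemma 3.4 and (3.18) apply to every array that occurs in (3.11).

Consider first the pairs in (3.11) that meet and both have level $k$. They are $e=[i,i+k]$ and $e'=[j,j+k]$ with $i\le0<j\le i+k$, and there are $k(k+1)/2$ of them. For each pair, $v^-_ev^+_{e'}=-1$ by (3.17), and $H_{ee'}=-\zeta_i\zeta_j$. By (3.18), their total contribution is at least $0.44\,k^2r^{2k}$.

Every other pair has levels $k+m$ and $k+m'$ and gap $\gamma$, where $\nu=m+m'+\gamma\ge1$. For given $(m,m',\gamma)$ there are at most $(k+\nu)^2\le k^2(1+\nu)^2$ pairs, by (3.12). Each contributes at most $1.05^3r^{2k}\kappa^\nu$ in absolute value, by (3.4) and (3.8). Their total is therefore at most
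$$1.05^3k^2r^{2k}\sum_{\nu\ge1}\binom{\nu+2}2(1+\nu)^2\kappa^\nu<0.33\,k^2r^{2k}$$
in absolute value, since the sum is less than $0.28$. Hence $G_c(a)>0$, a contradiction. ∎

Consider a sequence of matrices with unit diagonal, upper triangular entries in $\{0,1\}$, and orders tending to infinity. Call it *settled* if, for each $k$, the $k$th superdiagonal of each matrix is constant apart from a bounded number of entries at its two ends.

A settled sequence has a subsequence whose central entries converge to a pattern $b$. Fix $W$. Far enough along this subsequence, Lemma 3.2(b) gives $|L_j-\lambda_b|\le\kappa^W$ for all but boundedly many $j\in[1,n]$. Since $\det A=L_1\cdots L_n$, it follows that
$$|\det A|^{1/n}\longrightarrow|\lambda_b|\tag{3.19}$$
along the subsequence. This holds for every $z$ with $0<|z|\le0.01$, whether or not the matrices are maximizers.

Put $f^*=\limsup f_n$.

**Lemma 3.7.** *A sequence of maximizers along which $n\to\infty$ and $f_n\to f^*$ is settled. Moreover, $\rho_0=\max_b|\lambda_b|=x/r_*$.*

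*Proof.* Suppose that the sequence is not settled. Then for some $k$ there are a subsequence and positions $i$ with $a_{i,i+k}\ne a_{i+1,i+k+1}$, such that $i\to\infty$ and $n-i\to\infty$. Translate $i$ to $0$ and pass to a convergent subsequence of arrays. The limit is not Toeplitz.

By Lemma 3.5 and continuity, the limit satisfies (3.14) and (3.15). For each fixed $c$, both doubled halves have orders tending to infinity. So the limit also satisfies $G_c\le f^*+f^*-2f^*=0$. This contradicts Proposition 3.6.

Now (3.19) gives $\rho_0=|\lambda_b|$ for some pattern $b$. Applied to Toeplitz matrices, it gives $|\lambda_b|\le\rho_0$ for every pattern. ∎

**Lemma 3.8.** *The sequence $f_n$ converges.*

*Proof.* Take a sequence of maximizers as in Lemma 3.7 whose central entries converge to a pattern $b$. Then $|\lambda_b|=\rho_0$. Fix $W$. Let $A$ be a matrix far along the sequence, of order $n$, and put $m=\lfloor n/2\rfloor$. Then $A$ agrees with $T(b)$ inside $[m-W,m]$.

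For $h\ge1$, define an array $B$ of order $n+h$ as follows:

- inside $[1,m]$ it agrees with $A$;
- inside $[m-W,m+h]$ it agrees with $T(b)$;
- inside $[m+h-W,n+h]$ it agrees with $A$ translated by $h$;
- on all other intervals it is zero.

These prescriptions are consistent, because they all equal $T(b)$ on the overlaps. We have $L_j(B)=L_j(A)$ for $j\le m$. By Lemma 3.2(b),
$$|L_{m+j}(B)-\lambda_b|\le\kappa^{W+j}\quad(1\le j\le h),$$
$$|L_{m+h+j}(B)-L_{m+j}(A)|\le\kappa^{W+j}\quad(1\le j\le n-m).$$
Multiplying the $L_j(B)$ together gives $f_{n+h}\ge f_n-O(\kappa^W)$, with an absolute implied constant. Let $h\to\infty$, then let $n\to\infty$ along the sequence, and finally let $W\to\infty$. This gives $\liminf f_n\ge f^*$. ∎

*Proof of Theorem 2.6.* Part 1 follows from Lemmas 3.1, 3.7 and 3.8.

The first sentence of part 2 follows from Lemmas 3.1 and 3.5. In particular, there are finitely many maximizers of each order. List all maximizers in one sequence, by increasing order. By Lemmas 3.7 and 3.8 this sequence is settled, which proves the rest of part 2.

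Limit patterns exist by a diagonal argument. If $b$ is one, then $|u_b|=r_*$ by (3.19). By part 2, the corresponding maximizers, translated by $-\lfloor n/2\rfloor$, converge to $T(b)$. So $T(b)$ satisfies (3.14), and (2.1) follows for $k\ge1$ from (3.16) and (3.6). For $k=0$ it holds because $\operatorname{Re}g_b'(u_b)>0$. Finally, the ratio of minors is $tL_{\lfloor n/2\rfloor}$, which tends to $t\lambda_b=-s/u_b$. ∎

## 4. Case II

Here $\omega$ is a primitive cube root of unity. Its powers stay away from the imaginary axis, so (3.16) determines the maximizer even near the corners.

*Proof of Theorem 2.7.* Let $a'$ be the matrix described in the theorem. Only levels divisible by $3$ occur in it, and $z^3=x^3$. So all its ratios $L'_j$ are positive.

Suppose that a maximizer $a$ differs from $a'$. Let $k$ be the lowest level on which they differ, and let $e$ be an interval of level $k$ with $a_e\ne a'_e$. Lemma 3.2(a) gives $|L_j-L'_j|\le1.03\,y^k$, so $|\arg L_j|\le1.05\,y^k$. By (3.3),
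$$|\arg(\zeta_e/\omega^k)|\le1.05(k+1)y^k+0.0111<\pi/6.$$
Thus $\operatorname{Re}\zeta_e>0$ exactly when $3$ divides $k$. By (3.16), $a_e=a'_e$, a contradiction.

Hence $a'$ is the unique maximizer, and (3.1) gives
$$M_n=\sum_{0\le3j<n}x^{3j}M_{n-1-3j}.$$
Therefore $M_1=M_2=M_3=1$, and $M_n-M_{n-1}=x^3M_{n-3}$ for $n\ge4$. ∎

**Remark 4.1.** Unlike Theorem 2.2, this result does not extend to $t=|s|$. Take $n=3$, $a_{22}=a_{13}=0$, and the other upper triangular entries equal to $t$. The determinant is $-2st^2$, whose modulus exceeds $t^3$ when $t<2|s|$.

## 5. Case III

We begin with the property that distinguishes the remaining arguments.

**Lemma 5.1.** *Suppose that $s$ is not special, and that $b$ is a limit pattern with $u_b/|u_b|=\omega$. Then there is a $k$ with $b_k=1$ and $\omega^k\notin\mathbb R$.*

*Proof.* By (2.1), $b_k=1$ exactly when $\omega^k$ lies in a certain open half-plane bounded by a line through $0$, and no power of $\omega$ lies on that line. The order of $\omega$ is infinite or at least $4$, so the half-plane contains at least two distinct powers. It cannot contain both $1$ and $-1$. ∎

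If a sequence satisfies a recurrence of order $N$, then its square satisfies one of order $N^2$. So in Theorems 2.8 and 2.9 it is enough to consider $M_n^2$.

*Proof of Theorem 2.8.* Fix $\omega$, and write $M_n(x)$ for the maximum at $z=x\omega$. Suppose that $(M_n(x)^2)$ satisfies a recurrence of order $N$ for all $x$ in a set $S$ of positive numbers accumulating at $0$.

For each $n$ there are finitely many matrices with upper triangular entries in $\{0,1\}$, and their squared absolute determinants are polynomials in $x$. So one of them, $A_n$, is a maximizer for all sufficiently small $x$. Put $V_n(x)=|\det A_n|^2$.

Each minor of order $N+1$ of the Hankel matrix $(V_{i+j-1}(x))_{i,j\ge1}$ vanishes for all sufficiently small $x\in S$, and hence vanishes identically. For every $x$, the first $N+1$ columns are therefore dependent, and $(V_n(x))$ satisfies a recurrence of order $N$. Two sequences that satisfy recurrences of order $N$ and share their first $2N$ terms are equal. Thus, after shrinking $S$, the matrix $A_n$ is a maximizer for all $n$ and all $x\in S$ simultaneously. In particular, a single pattern $b$ is a limit pattern for every $x\in S$.

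A pattern satisfying (2.1) determines $\theta$ up to sign modulo $2\pi$. Indeed, suppose that $(\theta,\psi)$ and $(\theta',\psi')$ give the same pattern. Then $\cos(k\theta+\psi)\cos(k\theta'+\psi')$ is a positive almost periodic sequence, so it has positive mean. But its mean is zero unless $\theta\equiv\pm\theta'$.

So $u_b/|u_b|$ takes at most two values on $S$. It tends to $\omega$ as $x\to0$, and therefore equals $\omega$ for all small $x\in S$. For these $x$ the number $\lambda_b=z/u_b$ is real, and (3.6) gives
$$\sum_{k\ge0}b_k\operatorname{Im}(\omega^k)\,|u_b|^k=0.$$
The values $|u_b|$ accumulate at $0$, so every coefficient of this series vanishes. This contradicts Lemma 5.1. ∎

*Proof of Theorem 2.9.* Choose a maximizer $A_n$ of each order. Let $P_n(X)\in\mathbb Z[X]$ be the sum (3.1) for $A_n$, with $z$ replaced by $X$. Then $M_n^2=P_n(z)P_n(\bar z)$ and $P_n(0)=1$.

Suppose that $(M_n^2)$ satisfies a recurrence. By linear algebra, its coefficients can be taken in $\mathbb Q(z,\bar z)$. Since $z$ and $\bar z$ are algebraically independent, $\sum_nP_n(X)P_n(Y)Z^n$ is a rational function of $X,Y,Z$. Write it in lowest terms. Its denominator is not divisible by $Y$, since otherwise its numerator would be too. Setting $Y=0$ shows that $\sum_nP_n(X)Z^n$ is rational.

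For $0<|X|<0.01$ we have $|P_n(X)|\ge0.989^n$, so this function has poles in $Z$. These poles are algebraic functions of $X$. On a suitable small disc $\Omega$ in this region they are holomorphic, none is cancelled by the numerator, and one of them has least modulus throughout. Denote that pole by $1/\mu(X)$. Then
$$\limsup_n|P_n(X)|^{1/n}=|\mu(X)|\qquad(X\in\Omega).$$

Fix $X_0\in\Omega$ and take a subsequence that attains this upper limit at $X_0$. Refine it so that the central entries of the $A_n$ converge to a limit pattern $b$. Let $\lambda_b(X)=X/g_b^{-1}(X)$, which is holomorphic on $\Omega$. The sequence $(A_n)$ is settled, so (3.19) gives $|\lambda_b(X)|\le|\mu(X)|$ on $\Omega$, with equality at $X_0$. By the maximum principle, $\lambda_b/\mu$ is constant. Hence $\lambda_b$ is an algebraic function, and so is $g_b$.

Szegő's theorem [13] states that a power series with finitely many distinct coefficients either has eventually periodic coefficients or has the unit circle as a natural boundary. So $b$ is eventually periodic, and $g_b$ is a rational function over $\mathbb Q$.

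If $\theta/2\pi$ were irrational, the cosine in (2.1) would take both signs on every infinite arithmetic progression, and $b$ could not be eventually periodic. Hence $u_b=r\xi$, with $r>0$ and $\xi$ a root of unity. Then $z=g_b(r\xi)$ and $\bar z=g_b(r\bar\xi)$ are both algebraic over $\mathbb Q(r)$. This contradicts their algebraic independence. ∎

For Theorem 2.10 we use three published results. Here $h$ denotes the absolute logarithmic Weil height.

**Theorem 5.2** (Amoroso and Zannier [1]). *Let $K$ be a number field and $F$ an abelian extension of $K$. Let $\alpha$ be a nonzero algebraic number that is not a root of unity, and put $\Delta=[F(\alpha):F]$. Then*
$$h(\alpha)\ge\frac{c(K)}\Delta\Big(\frac{\log\log5\Delta}{\log2\Delta}\Big)^{13},$$
*where $c(K)>0$ depends only on $K$.*

**Theorem 5.3** (a consequence of Baker [2, Theorem 3.1]). *For each algebraic $\omega$ of modulus $1$ there is a constant $C$ such that $|\omega^q-1|\ge(2q)^{-C}$ whenever $q\ge1$ and $\omega^q\ne1$.*

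**Theorem 5.4** (Luca, Ouaknine and Worrell [11, Theorem 1]). *Let $\vartheta$ be irrational, and let $0<r_1<r_2<1$ with $r_2-r_1\notin\mathbb Z\vartheta+\mathbb Z$. Let $u$ be algebraic with $0<|u|<1$. Then the sum of $u^k$ over all $k\ge0$ with $r_1\le\{k\vartheta\}\le r_2$ is transcendental.*

To apply the last theorem we must show that the rotation in (2.1) is irrational.

**Proposition 5.5.** *Let $s$ be algebraic and not special, and let $t=d$ be a sufficiently large integer. Then for every limit pattern $b$, the number $\xi=u_b/|u_b|$ is not a root of unity.*

*Proof.* Write $u=u_b$ and $r=|u|$, and suppose that $\xi$ has order $q$. All implied constants depend only on $s$.

By (2.1), $b$ has period $q$. Thus $g_b(X)=XP(X)/(1-X^q)$, where $P(X)=\sum_{k<q}b_kX^k$. Hence $u$ is a root of the nonzero polynomial
$$dXP(X)+s(1-X^q).\tag{5.1}$$
Put $K=\mathbb Q(s,\bar s)$. Then $[K(u):K]\le q$.

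*Step 1: $\xi^2\in K(u)$.* The number $\bar u=\xi^{-2}u$ is a root of the complex conjugate of (5.1). Let $\tau$ be an automorphism of $\overline{\mathbb Q}$ that fixes $K(u)$. Then $\tau(\bar u)=\tau(\xi^{-2})u$ is a root of the same polynomial, and it has modulus $r$. So $g_b(\tau(\bar u))=\bar z=g_b(\bar u)$. Since $g_b$ is injective on $|X|\le1/4$, we get $\tau(\bar u)=\bar u$. Therefore $\tau$ fixes $\xi^2$.

*Step 2: $q\ll(\log d)^2$.* Let $\varphi$ be Euler's function and put $F=K(\xi^2)$. Then $F\subset K(u)$ and $[F:\mathbb Q]\ge\varphi(q)/2$. It follows that
$$[\mathbb Q(u):\mathbb Q]\gg\varphi(q),\qquad\Delta=[F(u):F]\ll q/\varphi(q).$$
Multiply together the images of (5.1) under the embeddings of $K$, and clear denominators. The result is a nonzero integer polynomial that vanishes at $u$. The logarithm of the sum of the moduli of its coefficients is $O(\log dq)$, and hence so is the logarithm of its Mahler measure. Thus
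$$h(u)\ll\frac{\log dq}{\varphi(q)}.$$
As $0<|u|<1$, Theorem 5.2 gives $h(u)\gg\Delta^{-2}\gg(\varphi(q)/q)^2$. Therefore $\varphi(q)^3/q^2\ll\log dq$. Since $\varphi(q)\gg q^{5/6}$, we obtain $q^{1/2}\ll\log d+\log q$, and the claim follows.

*Step 3: $\xi=\omega$.* By (3.6), $\omega/\xi=\lambda_b/|\lambda_b|=1+O(1/d)$. So $|\omega^q-1|\ll q/d$. For large $d$, Step 2 and Theorem 5.3 force $\omega^q=1$. Then $\omega/\xi$ is a $q$th root of unity within $O(1/d)$ of $1$. By Step 2 again, it equals $1$ for large $d$.

*Step 4: the contradiction.* Now $\lambda_b=z/u$ is real. Also, $q$ is the order of $\omega$, so it depends only on $s$. Let $k$ be the least index supplied by Lemma 5.1. By (3.6),
$$|\operatorname{Im}\lambda_b|\ge r^k\Big(\sin\frac\pi q-\frac r{1-r}\Big).$$
Since $r=O(1/d)$, the right side is positive for large $d$, a contradiction. ∎

*Proof of Theorem 2.10.* By Proposition 5.5, $\vartheta=\theta/2\pi$ is irrational. As noted in the proof of Theorem 2.9, it follows that $b$ is not eventually periodic.

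We have $|\psi|<\pi/2$. Put $r_1=\frac14-\frac\psi{2\pi}$ and $r_2=r_1+\frac12$. Then $0<r_1<r_2<1$, and $r_2-r_1=\frac12\notin\mathbb Z\vartheta+\mathbb Z$. By (2.1), $b_k=0$ exactly when $r_1\le\{k\vartheta\}\le r_2$.

If $u_b$ were algebraic, then
$$\sum_{k:\,b_k=0}u_b^k=\frac1{1-u_b}-\frac z{u_b}$$
would be algebraic, contrary to Theorem 5.4. Hence $u_b$ is transcendental, and so is $-s/u_b$. ∎

## 6. Concluding Remarks

For $t\ge100|s|$ we have found the growth rate of $M_n$ and the form of the maximizers away from the corners (Theorem 2.6). Recurrences whose order stays bounded as $t\to\infty$ exist on exactly four rays: the two real rays, and $\arg s=\pm\pi/3$ (Theorems 2.1, 2.2, 2.7 and 2.8). We have not optimized the constant $100$, but our estimates do require $|s|/t$ to be small. The following questions remain open.

1. For which $s/t$ is the growth rate of $M_n$ attained by Toeplitz matrices? Is this so whenever $|s|\le t$, and in particular for $s=i$ and the population $\{0,1\}$?
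2. What is the exact range of $t/|s|$ in Theorem 2.7? By Remark 4.1, the threshold lies between $2$ and $100$.
3. Theorem 2.10 concerns the complex number $-s/u_b$. Is its modulus $\rho$ also transcendental? This would exclude recurrences of every order for $s=i$ and large $d$, where Theorem 2.8 only forces the order to be large.
4. Is the limit pattern unique for almost every $s/t$?
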